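# Markov Random Fields from Their Marginals: Identifiability, Precision and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite state space, a Markov random field is determined by its clique marginals. For decomposable models this holds on every state space, and the distance between two models is controlled by the distances between their marginals. For models with cycles, the known arguments require control of the potentials of both models. We determine what remains true without it.

First, marginals identify the model on all state spaces if and only if the model is decomposable. Every other structure carries two strictly positive, almost mutually singular distributions with identical marginals. Second, for $d$ variables with $m$ states and interactions of fixed order $k\ge2$, the marginals must be known to order $(dm)^k$ bits, which is optimal up to a factor $\log d$. In particular, two Ising models can be almost mutually singular while their pair marginals agree to within $e^{-cd^2}$. Finally, for pairwise models, a condition on only one of the two distributions restores stability. If it has bounded conditional densities, the squared Hellinger distance is subadditive over pairs, up to a polynomial factor that does not depend on the state spaces.

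## 1 Introduction

**Notations.** We write $[d]=\{1,\dots,d\}$ and $\mathbb N=\{0,1,\dots\}$. Densities are taken with respect to a product $\mu=\mu_1\otimes\dots\otimes\mu_d$ of $\sigma$-finite measures. On countable spaces we use counting measure unless stated otherwise, and call functions *tables* and points *cells*. The complement of $S\subseteq[d]$ is $-S$, and the marginal of an integrable function $f$ is $f_S=\int f\,d\mu_{-S}$. We set $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $\mathrm H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. A *hypergraph* $\mathcal S$ is a family of subsets of $[d]$ whose union is $[d]$.

A density *factorizes* over $\mathcal S$ if
$$
p(x)=\prod_{S\in\mathcal S}\psi^S(x_S)\tag{1}
$$
for measurable potentials $\psi^S$ with values in $[0,\infty)$. Markov random fields correspond to the cliques of a graph, and models of order $k$ to the family of all $k$-subsets. On a finite space, $p$ is determined by its marginals $(p_S)_{S\in\mathcal S}$ (Birch, 1963). This fact underlies moment matching and the mean parameterization of graphical models (Wainwright and Jordan, 2008). For positive $p$ and $q$ with potentials $\psi^S$ and $\varphi^S$, it follows from the identity
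$$
\int(p-q)\log\frac pq=\sum_{S\in\mathcal S}\int(p_S-q_S)\log\frac{\psi^S}{\varphi^S}.\tag{2}
$$

On an infinite space, (2) requires integrable log-potentials, as in the work of Csiszár (1975) on information projections. For the two marginals of entropic optimal transport, uniqueness holds without this condition (see Nutz and Wiesel, 2022). With three terms there is a known obstacle: the expectation of a sum of non-integrable variables is not determined by their individual laws (Simons, 1977). This obstacle does not decide the question, because (1) strongly constrains both joint laws.

Learning theory needs a quantitative version. Daskalakis and Pan (2017) proved that $\mathrm H^2$ between two Bayesian networks on the same graph is at most a sum of local terms, whatever the alphabets and parameters, and used this for identity testing. Ding, Daskalakis and Feizi (2021) developed such *subadditivity* inequalities to train generative models with local discriminators. Their clique-wise bounds for Markov random fields need regularity conditions involving the potentials of both models. The same is true of the bounds of Daskalakis, Dikkala and Kamath (2019) for Ising models and of Ghosal and Nutz (2022) for entropic transport. Straszak and Vishnoi (2019) avoid conditions on the potentials, but require a polytope of marginals described by inequalities with small coefficients.

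Three questions remain, and we know of no answer to them in the literature. Do the marginals always identify a model with cycles? How accurately must they be known on a finite alphabet? Does it suffice to control the true distribution, leaving the fitted model unrestricted?

The closest earlier constructions are combinatorial. Alon and Vũ (1997) built extremely ill-conditioned $0/1$ matrices, and De Loera and Onn (2006) encoded arbitrary linear systems in three-way tables. Newman (2019) obtained large torsion in small simplicial complexes by chaining maps of degree two and then identifying vertices. Our lower bounds use the same two steps. The additional requirement here is that the resulting tables be the only nonnegative tables with their marginals.

**Contribution.**

1. Theorem 3.4 shows that marginals identify factorizing densities on all state spaces exactly when $\mathcal S$ is decomposable. The counterexamples are strictly positive and have exponential tails. They rule out an unconditional subadditivity inequality over $\mathcal S$ for every divergence.

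2. Theorem 3.6 determines the precision needed on $m$ states. It is $e^{-\Theta(m^2)}$ for pairwise models on any fixed graph with a cycle, and $e^{-\Theta(m^k)}$ for models of order $k$ on a fixed number of variables. The dependence of the exponent on $d$ is obtained up to a factor $\log d$.

3. Theorem 3.8 proves Hellinger subadditivity for pairwise models on arbitrary state spaces, with a polynomial constant and no condition on the second model.

4. Corollary 4.1 shows that learning a model of order $k$ while seeing $k$ coordinates per example takes a number of examples exponential in the number of parameters.

## 2 Preliminaries

### 2.1 Finite State Spaces

For a finite product set $X$, let $\overline{\mathcal M}(X)$ be the closure in $\mathbb R^X$ of the strictly positive tables that factorize over $\mathcal S$. These tables need not be normalized.

**Theorem 2.1** (Birch, 1963; see Lauritzen, 1996, Chapter 4). *For every table $\nu\ge0$ on $X$, exactly one table $\Pi_X(\nu)\in\overline{\mathcal M}(X)$ has the same marginals as $\nu$. It is positive wherever $\nu$ is positive.*

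By uniqueness and compactness, $\Pi_X$ is continuous. We call $\nu$ *isolated* if no other nonnegative table has the same marginals. An isolated table equals $\Pi_X(\nu)$, so it is a limit of positive factorizing tables.

### 2.2 Decomposable Models

A hypergraph is *decomposable* if its members can be ordered $S_1,\dots,S_h$ so that, for each $j\ge2$, the set $S_j\cap(S_1\cup\dots\cup S_{j-1})$ lies in a single earlier member. The *graph* of $\mathcal S$ joins two variables when some member contains both.

**Theorem 2.2** (Beeri, Fagin, Maier and Yannakakis, 1983). *A hypergraph is decomposable if and only if its graph is chordal and every clique of this graph lies in a member.*

Consequently, a non-decomposable $\mathcal S$ has a set $W\subseteq[d]$ for which the maximal sets among the $S\cap W$ form one of two structures:

- a *simplex*, that is, all $k$-subsets of $W$, where $|W|=k+1\ge3$;
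- a *cycle* of length $|W|\ge4$.

Indeed, take for $W$ either a minimal clique that lies in no member, or a chordless cycle.

## 3 Theoretical Characterization

We first construct a summable signed table with zero marginals, whose support carries no nonzero finitely supported table with this property. Both negative results follow from it. All proofs are in Appendix A.

### 3.1 The Halving Chain

Fix $k\ge2$ and consider the simplex on the variables $0,\dots,k$. A *vertex* is a pair $(t,a)$, with a *time* $t\in\mathbb N$ and a *letter* $a\in\{0,1,2,3\}$. The states of variable $i$ are the vertices with $t\equiv i\pmod{k+1}$.

For $t\ge k$, *block* $t$ consists of the cells with times $t-k,\dots,t$. We write them as words $(a_{t-k},\dots,a_t)$. The *role* of $a_t$ is the residue of $t$ modulo $k$, taken in $\{1,\dots,k\}$. Thus $k$ consecutive letters have distinct roles, and the first and last letters of a word have the same role.

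Let $\chi=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$, and define three tables on pairs of letters:
$$
D(x,y)=\chi(x)\chi(y),\qquad E(x,y)=(-1)^x\chi(y),\qquad F(x,y)=\mathbf 1\{y=x\}-\mathbf 1\{y\equiv x+1\bmod 4\}.
$$
Their row and column sums vanish. With $\alpha(a)=a\bmod2$ and $\beta(a)=\min(a,1)$, direct computation gives
$$
\sum_{\alpha(x')=x}E(x',y)=2D(x,y),\qquad
\sum_{\alpha(y')=y}F(x,y')=E(x,y),\qquad
\sum_{\beta(x')=x}F(x',y)=D(x,y).\tag{3}
$$
We can therefore pass along $D,\ E/2,\ F/2,\ D/2$ by changing one letter at a time.

**Definition 3.1** (Halving chain). Write $t\ge k$ as $t=2kj+k+i$ with $0\le i<2k$, and set
$$
U_t=\begin{cases}2^{-j}D,&i=0,\\ 2^{-j-1}E,&i=1,\\ 2^{-j-1}F,&2\le i\le k,\\ 2^{-j-1}D,&k<i<2k.\end{cases}
$$
Let $T_t(a_{t-k+1},\dots,a_t)$ be $U_t$ evaluated at the letters of roles 1 and 2, multiplied by $\chi$ of each remaining letter. Call block $t$ a *merge* if $i=k+1$. Define a table on block $t$ by
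$$
z_t=\begin{cases}T_{t-1}(a_{t-k},\dots,a_{t-1})\,\mathbf 1\{a_t=\beta(a_{t-k})\}&\text{for a merge},\\ T_t(a_{t-k+1},\dots,a_t)\,\mathbf 1\{a_{t-k}=\phi_t(a_t)\}&\text{otherwise}.\end{cases}
$$
Here $\phi_k\equiv0$, $\phi_t=\alpha$ when $i\in\{1,2\}$, and $\phi_t$ is the identity in the remaining cases. Finally, set
$$
Z^N=\sum_{t=k}^N(-1)^tz_t,\qquad Z=\sum_{t\ge k}(-1)^tz_t,\qquad K=\operatorname{supp}Z.
$$
For a cycle, take $k=2$ and transport these objects by $(x_0,x_1,x_2)\mapsto(x_0,x_1,x_2,\dots,x_2)$.

The next two lemmas hold for both the simplex and the cycle.

**Lemma 3.2** (Cancellation). *The entries of $Z^N$ sum to zero, $\|Z^N\|_1\ge2^k$, and every marginal of $Z^N$ has $\ell^1$ norm at most $2^{k+2-N/(2k)}$. Moreover $\|z_t\|_1\le2^{k+2-t/(2k)}$. Hence $Z$ is summable and all its marginals vanish.*

A *side* of a cell $x$ is a restriction $x_S$ with $S\in\mathcal S$. The *height* of a cell or side is its largest time. Let $L$ be $k$ times the number of variables.

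**Lemma 3.3** (Rigidity). *Let $P,\nu\ge0$ be finitely supported tables with $\operatorname{supp}P\subseteq K$, and let $n\in\mathbb Z$. If their marginals agree at all sides of height greater than $n$, then $\nu=P$ at all cells of height greater than $n+L$. In particular, $\nu=P$ if all their marginals agree.*

### 3.2 The Identifiability Theorem

> **Theorem 3.4** (Main Theorem). *For a hypergraph $\mathcal S$, the following are equivalent.*
>
> 1. *$\mathcal S$ is decomposable.*
> 2. *On every product space, factorizing probability densities satisfy $\mathrm{TV}(p,q)\le2\sum_{S\in\mathcal S}\mathrm{TV}(p_S,q_S)$.*
> 3. *Strictly positive factorizing distributions on $\mathbb N^d$ are determined by their marginals.*
>
> *If $\mathcal S$ is not decomposable, then for every $\delta>0$ there are strictly positive factorizing distributions $p,q$ on $\mathbb N^d$, with exponential tails, such that*
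> $$p_S=q_S\ \text{ for all }S\in\mathcal S,\qquad \mathrm{TV}(p,q)\ge1-\delta.$$

Replacing integers by unit intervals gives the same examples with positive Lebesgue densities. By the Hammersley–Clifford theorem, positive Markov densities on a graph are therefore determined by their clique marginals, on all state spaces, if and only if the graph is chordal.

**Remark 3.5** (Maximum entropy). The two distributions have finite entropy, and their average has the same marginals. By strict concavity, at least one of them does not maximize entropy given its marginals, although it has the form (1).

### 3.3 The Finite Setting

Define the condition number
$$
\Lambda_{\mathcal S}(m)=\sup\frac{\mathrm{TV}(p,q)}{\max_{S\in\mathcal S}\mathrm{TV}(p_S,q_S)},
$$
where the supremum runs over distinct positive factorizing distributions on $[m]^d$. Call such a pair *$\varepsilon$-confusable* if $\mathrm{TV}(p,q)\ge0.99$ and $\mathrm{TV}(p_S,q_S)\le\varepsilon$ for all $S\in\mathcal S$. In the decomposable case, $\Lambda_{\mathcal S}(m)\le2|\mathcal S|$ for every $m$.

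**Theorem 3.6** (Precision).

1. *Let $\mathcal S$ be a fixed non-decomposable hypergraph. There is $c>0$ such that an $e^{-cm^2}$-confusable pair exists for all large $m$. If $\mathcal S$ is the edge set of a graph with a cycle, then $\log\Lambda_{\mathcal S}(m)=\Theta(m^2)$.*

2. *For each $k\ge2$ there are $c_k,C_k>0$ with the following property. Let $\mathcal S$ consist of all $k$-subsets of $[d]$, where $d>k$, $m\ge2$ and $dm\ge C_k$. Then an $e^{-c_k(dm)^k}$-confusable pair exists, and*
$$
c_k(dm)^k\le\log\Lambda_{\mathcal S}(m)\le C_k(dm)^k\log d.
$$

The case $k=m=2$ is the Ising model.

### 3.4 The Bounded Pairwise Setting

**Assumption 3.7.** The $\mu_i$ are probability measures, $p$ is a positive probability density, and $B^{-1}\le p/p_{-i}\le B$ for every $i\in[d]$.

For example, take $p\propto\exp\sum_{i<j}\theta^{ij}(x_i,x_j)$, with external fields absorbed into $\mu$. If the sup norms of the interactions at each variable sum to at most $\lambda$, the assumption holds with $B=e^{2\lambda}$. No high-temperature condition is involved.

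**Theorem 3.8** (One-sided subadditivity). *There is an absolute constant $C$ with the following property. Let $d\ge2$, let $p$ satisfy Assumption 3.7, and let $q=p\prod_{i<j}b^{ij}(x_i,x_j)$ be a probability density, with arbitrary measurable factors $b^{ij}$ valued in $[0,\infty)$. Then*
$$
\mathrm H^2(p,q)\le(dB)^C\sum_{i<j}\mathrm H^2(p_{ij},q_{ij}).
$$

When $p$ is pairwise, every pairwise density $q$ has this form, including those with zeros or non-integrable log-potentials.

## 4 Learning from Marginals

Suppose that, for each independent example, a learner chooses $k$ coordinates, possibly adaptively, and sees only those. This is the density estimation analogue of the restricted-focus-of-attention model of Ben-David and Dichterman (1998).

**Corollary 4.1.** *In the setting of Theorem 3.6(2), consider learning a positive factorizing distribution to total variation error $1/4$ with probability $2/3$. This requires at least $\frac13e^{c_k(dm)^k}$ examples, and $\exp\big(O_k((dm)^k\log d)\big)$ examples suffice.*

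With complete examples, $O((dm)^k)$ suffice. Indeed, the sets $\{p>q\}$ have VC dimension at most $(dm)^k$, so the minimum distance estimator applies (Devroye and Lugosi, 2001).

Theorem 3.8 removes this gap in precision when the truth is a pairwise model satisfying Assumption 3.7. Any pairwise model that fits all pair marginals to Hellinger distance $\varepsilon$ is then within $(dB)^{O(1)}\varepsilon$ of the truth, however it was fitted.

## 5 Discussion

**Conclusion.** Decomposability is the exact condition under which marginals identify a model on all state spaces. For other structures, identifiability on finite alphabets can depend on exponentially small differences between marginals, and it disappears on infinite ones. For pairwise models, bounding the conditional densities of one distribution is enough to recover polynomial stability.

**Limitations & Future Work.** The two bounds in Theorem 3.6(2) differ by a factor $\log d$, and we have not determined the exponent of $m$ for every individual hypergraph. Theorem 3.8 is proved only for pairwise interactions. It uses all pair marginals, even when the models live on a sparse graph, and its exponent $C$ is not optimized. We leave open whether it extends to edge marginals alone or to higher orders.

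## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Consider the simplex, and put $T_{k-1}=0$. Each $T_t$ sums to zero over any one letter. Together with (3), this gives three identities:

- summing $z_t$ over its first letter gives $T_t$;
- summing $z_t$ over its last letter gives $T_{t-1}$;
- summing $z_t$ over any middle letter gives $0$.

The times $t-k$ and $t+1$ belong to the same variable. The copies of $T_t$ coming from blocks $t$ and $t+1$ therefore lie in the same marginal, where they cancel. The only nonzero marginal of $Z^N$ is thus $(-1)^NT_N$, and its entries sum to zero.

We have $\|D\|_1=4$ and $\|E\|_1=\|F\|_1=8$. In the notation of Definition 3.1, both $\|T_t\|_1$ and $\|z_t\|_1$ are at most $2^{k-j}\le2^{k+2-t/(2k)}$. The blocks are disjoint, so $\|Z^N\|_1\ge\|z_k\|_1=2^k$.

For the cycle, three edges carry the three pair marginals above. The other edges carry the marginal of $x_2$ on their diagonal, and this marginal is zero. ∎

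### A.2 Proof of Lemma 3.3

Call a side *active* if it is a side of some cell of $K$.

**Lemma A.1.** *A cell whose sides are all active belongs to $K$.*

*Proof.* For the cycle, activity forces the repeated coordinates to be equal, so it suffices to treat the simplex. Since $k\ge2$, any two vertices of the cell lie in a common side, and their times differ by at most $k$. The $k+1$ times are distinct, so the cell lies in some block $t$.

A side obtained by deleting a middle letter can be active only through block $t$. Hence the first and last letters satisfy the relation in the definition of $z_t$. It remains to check that the factor $T_t$ or $T_{t-1}$ is nonzero.

We use two facts. Deleting the last letter of a word of $\operatorname{supp}z_s$, with $s>k$, gives a word of $\operatorname{supp}T_{s-1}$. This is immediate unless $\phi_s=\alpha$, and then it holds because the first two sums in (3) involve no cancellation. Also, if $s$ is not a merge, deleting the first letter gives a word of $\operatorname{supp}T_s$.

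If $t$ is not a merge, the last $k$ letters of our cell form a side that is active through block $t$ or $t+1$. They therefore lie in $\operatorname{supp}T_t$. If $t$ is a merge, then $t-1$ is not. The first $k$ letters are active through block $t-1$ or $t$, and therefore lie in $\operatorname{supp}T_{t-1}$. ∎

**Lemma A.2.** *If a signed table $w$ is supported in $\operatorname{supp}z_t$ and its marginals vanish at all sides of height $t$, then $w=0$.*

*Proof.* The hypothesis implies that $w$ sums to zero over the first letter and over each middle letter. Outside a merge, the first letter is a function of the last, so $w=0$.

In a merge, fix the letters of roles $3,\dots,k$. The remaining words are $(x,y,\beta(x))$ with $y\in\{x,x+1\bmod4\}$. Summing over $y$ shows that the two words starting with $x$ have values $\omega_x$ and $-\omega_x$. Now sum over $x$. At last letter $0$ we obtain $\omega_0=0$. At last letter $1$ and $y=1,2,3$ we obtain $\omega_1=0$, $\omega_2=\omega_1$ and $\omega_3=\omega_2$. ∎

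*Proof of Lemma 3.3.* Suppose that the largest height $t$ at which $\nu\ne P$ exceeds $n+L$. Let $w$ be the restriction of $\nu-P$ to the cells of height $t$.

We claim that $w$ is supported in $K$. It suffices to consider a cell $x$ of height $t$ with $\nu(x)>0$. Each side of $x$ of height greater than $n$ has a positive marginal under $P$, so it is active and its times differ by at most $k$. The hypergraph is connected. Starting from a vertex of time $t$ and moving through sides, we find that all times of $x$ are at least $t-L>n$. All its sides are thus active, and $x\in K$ by Lemma A.1.

A side of height $t$ belongs only to cells of height at least $t$. At such a side, the marginal of $w$ equals that of $\nu-P$, which is zero. Lemma A.2 gives $w=0$, a contradiction. For the last assertion, take $n=-L-1$. ∎

### A.3 Proof of Theorem 3.4

**The decomposable case.** We recall the standard argument for (1)⇒(2), by induction on $|\mathcal S|$. Let $S$ be the last member, $V$ the union of the others, and $R=S\cap V$. Integrating $\psi^S$ over $x_{S\setminus R}$ gives a function of $x_R$. Where it is infinite, the product of the other potentials vanishes almost everywhere, so we may reset it to zero. It can then be absorbed into an earlier potential.

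Hence $p_V$ factorizes over the earlier members, and $p=p_V\kappa$ for a probability kernel $\kappa(x_{S\setminus R}\mid x_R)$. Similarly $q=q_V\kappa'$. Then
$$
\|p-q\|_1\le\|p_V-q_V\|_1+\|q_R(\kappa-\kappa')\|_1\le\|p_V-q_V\|_1+\|p_R-q_R\|_1+\|p_S-q_S\|_1.
$$
Since $\|p_R-q_R\|_1\le\|p_S-q_S\|_1$, this proves (2). The implication (2)⇒(3) is immediate.

**The non-decomposable case.** Take $W$ as in Section 2.2, and give the variables outside $W$ independent geometric laws, the same under $p$ and $q$. This reduces the problem to a simplex or a cycle. We may assume $\delta<1$.

Let $P$ and $Q$ be the positive and negative parts of $Z$, normalized to mass one. They have disjoint supports, and equal marginals by Lemma 3.2. We make them positive one box at a time.

For $j\ge1$, let $X_j$ be the finite product set of cells of height at most $jL$. For numbers $\eta_i>0$ to be chosen, put $r^j=\sum_{i=1}^j\eta_i\mathbf 1_{X_i}$, with $r^0=0$, and
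$$
p^j=\Pi_{X_{j+1}}\big(P\mathbf 1_{X_{j+1}}+r^j\big)+P\mathbf 1_{X_{j+1}^c}.
$$
Define $q^j$ from $Q$ in the same way. The tables $p^j$ and $q^j$ have equal marginals, and both are positive on $X_j$ for $j\ge1$. Lemma 3.3 gives $p^0=P$ and $q^0=Q$.

We claim that the box can be enlarged without changing the result:
$$
p^j=\Pi_{X_{j+2}}\big(P\mathbf 1_{X_{j+2}}+r^j\big)+P\mathbf 1_{X_{j+2}^c}.\tag{4}
$$
Let $\nu$ be the first term on the right. Its marginals agree with those of $P\mathbf 1_{X_{j+2}}$ at sides of height greater than $jL$. By Lemma 3.3, $\nu=P$ on $X_{j+2}\setminus X_{j+1}$. The restriction of $\nu$ to $X_{j+1}$ therefore has the marginals of $P\mathbf 1_{X_{j+1}}+r^j$. It also belongs to $\overline{\mathcal M}(X_{j+1})$, so uniqueness in Theorem 2.1 gives (4).

By (4) and the continuity of $\Pi_{X_{j+2}}$, we have $p^{j+1}\to p^j$ in $\ell^1$ as $\eta_{j+1}\to0$. The same holds for $q$. Choose the $\eta_{j+1}$ successively so that
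$$
\|p^{j+1}-p^j\|_1\le\delta2^{-j-2},\qquad |p^{j+1}/p^j-1|\le2^{-j-1}\ \text{ on }X_j\ \ (j\ge1),
$$
and likewise for $q$. The two sequences converge in $\ell^1$ to strictly positive tables $p,q$ with equal marginals, within $\delta/2$ of $P,Q$. After normalization,
$$
\mathrm{TV}(p,q)\ge\frac{1-\delta/2}{1+\delta/2}\ge1-\delta.
$$

It remains to check factorization. On each $X_j$, the sums of functions of $x_S$, $S\in\mathcal S$, form a closed linear space. It contains $\log p^i$ for all $i\ge j$, and hence $\log p$. Fix $o\in X_1$. By Möbius inversion, $\log p=\sum_Tf^T$, where
$$
f^T(x_T)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\log p(x_R,o_{-R}).
$$
If $T$ lies in no member of $\mathcal S$, this alternating sum vanishes on every $X_j$, hence everywhere. So $p$ factorizes, and so does $q$.

Finally, before normalization, the mass of $p$ outside $X_{j+1}$ is at most that of $P$ plus $\delta2^{-j}$, and likewise for $q$. Listing the states of each variable by increasing time identifies them with $\mathbb N$. The tails are then exponential by Lemma 3.2. ∎

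### A.4 Proof of Theorem 3.6

**Proposition A.3.** *Let $r$ be the rank of the map sending a table on $[m]^d$ to its marginals. Then $\Lambda_{\mathcal S}(m)\le r|\mathcal S|^{(r+1)/2}$.*

*Proof.* Let $A$ consist of $r$ independent rows of the matrix of this map. It is a $0/1$ matrix with at most $|\mathcal S|$ ones per column. For positive factorizing $p,q$ and $\tau\in[0,1]$, Theorem 2.1 lets us write
$$
p^\tau=\Pi_{[m]^d}\big((1-\tau)p+\tau q\big)=\exp(A^\top\theta^\tau).
$$
Put $\Delta=\operatorname{diag}(p^\tau)$ and $b=A(q-p)$. The matrix $A\Delta A^\top$ is invertible, so the inverse function theorem gives
$$
\frac{dp^\tau}{d\tau}=\Delta A^\top(A\Delta A^\top)^{-1}b.
$$
By the Cauchy–Binet formula, this vector is a convex combination of the vectors $A_J^{-1}b$, padded with zeros. Here $J$ ranges over the sets of $r$ independent columns, with weights proportional to $\det(A_J)^2\prod_{x\in J}p^\tau(x)$. This is the transpose of the identity of Ben-Tal and Teboulle (1990).

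Since $|\det A_J|\ge1$, Cramer's rule and Hadamard's inequality bound each entry of $A_J^{-1}$ by $|\mathcal S|^{(r-1)/2}$. Integrating in $\tau$ gives $\|p-q\|_1\le r|\mathcal S|^{(r-1)/2}\|b\|_1$. To conclude, note that $\|b\|_1\le|\mathcal S|\max_S\|p_S-q_S\|_1$. ∎

For the lower bounds, we fold a chain of length of order $s^k$ into alphabets of size $O_k(s)$.

**Proposition A.4.** *Let $k\ge2$ and $s\ge1$ be integers, and let $m\ge4k5^{k+1}s$. For the simplex on $[m]^{k+1}$, there are two isolated probability tables with disjoint supports whose marginals are within $4\cdot2^{-s^k/2}$ in total variation.*

*Proof.* **Step 1: a long path.** Let $\Sigma=\{c\in\mathbb Z^{k+1}:\sum_ic_i\in\{0,1\}\}$. Represent its points as $(u,b)\in\mathbb Z^k\times\{0,1\}$, with $c_i=u_i$ for $i\ge1$ and $c_0=b-\sum_iu_i$. Each of the moves
$$
(u,0)\leftrightarrow(u,1),\qquad(u,0)\leftrightarrow(u+e_i,1)
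$$
changes exactly one coordinate of $c$, by one. Follow a Hamiltonian path of the grid $\{0,\dots,s-1\}^k$, switching $b$ in place whenever the next step requires it. The first $n=s^k$ points visited are distinct points $c^0,\dots,c^{n-1}$ of $\Sigma$. Consecutive points differ by one in a single coordinate, and each coordinate takes at most $ks$ values.

**Step 2: folding.** Let $N=(k+1)n-1$ and $K^N=\operatorname{supp}Z^N$. Map each vertex of variable $i$ with time $t=(k+1)j+i\le N$ to
$$
\gamma(t,a)=\big(c^j_i,\ c^j\bmod5,\ a\big).
$$
This uses at most $ks\cdot5^{k+1}\cdot4\le m$ symbols per variable. Unused symbols have zero marginal and can be ignored.

The *position* of a cell in the new alphabets is the vector of its first components. A cell $x\in K^N$ involves at most two consecutive indices $j,j+1$. The position of $\gamma(x)$ is therefore $c^j$ or $c^{j+1}$.

**Step 3: unfolding.** Let $y$ be a cell with position $c\in\Sigma$. For each variable $i$, at most one vertex is mapped to $y_i$ and has an index $j$ with $\|c^j-c\|_\infty\le2$. Indeed, $c$ and $c^j\bmod5$ then determine $c^j$, and hence $j$. Call this vertex $\hat y_i$ when it exists.

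Suppose that $y_{-i}=\gamma(x)_{-i}$ for some $x\in K^N$. The two positions lie in $\Sigma$ and agree outside coordinate $i$, so they differ by at most one. Every index $j$ occurring in $x$ thus satisfies $\|c^j-c\|_\infty\le2$, and we obtain $x_{-i}=\hat y_{-i}$. This has two consequences.

(a) Taking $y\in\gamma(K^N)$ shows that $\gamma$ is injective on the sides of cells of $K^N$, and hence on $K^N$.

(b) If every side of $y$ is a side of a cell of $\gamma(K^N)$, then $\hat y$ is defined and all its sides are active. By Lemma A.1, $y\in\gamma(K^N)$.

**Step 4: isolation.** Let $P\ge0$ be supported in $K^N$, and let $\nu\ge0$ have the marginals of its image $\gamma_*P$. Write $\sigma(y)$ for the sum of the coordinates of the position of $y$. The function $\sigma(\sigma-1)$ is nonnegative and is a sum of functions of two variables. Its integral is zero under $\gamma_*P$, and hence under $\nu$. So $\nu$ is supported on cells with position in $\Sigma$.

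By (b), $\nu=\gamma_*\nu'$ for a table $\nu'\ge0$ on $K^N$. By (a), $\nu'$ has the marginals of $P$. Lemma 3.3 gives $\nu'=P$, so $\gamma_*P$ is isolated.

Apply this to the normalized positive and negative parts of $Z^N$. Their images have disjoint supports by (a). By Lemma 3.2, their marginals are within $4\cdot2^{-N/(2k)}$ in total variation. Since $N\ge ks^k$, the proposition follows. ∎

*Proof of Theorem 3.6(1).* Take $W$ as in Section 2.2 and make the other variables constant. For a simplex, use Proposition A.4 with $s$ proportional to $m$. For a cycle, use it with $k=2$ and repeat the last coordinate. The marginals force the constant and repeated coordinates, so the tables remain isolated. Approximating them by positive factorizing distributions gives the confusable pair.

The edge set of a graph with a cycle is not decomposable, by Theorem 2.2. For the matching upper bound, use Proposition A.3 with $r\le|\mathcal S|m^2$. ∎

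*Proof of Theorem 3.6(2).* Form $k+1$ groups of $g=\lfloor d/(k+1)\rfloor$ variables, and make any remaining variables constant. Each group encodes
$$
M=g(m-1)\ge\frac{dm}{4(k+1)}
$$
symbols, as the vectors of $\{0,\dots,m-1\}^g$ with exactly one nonzero entry. Encode in this way the tables of Proposition A.4, with $s=\lfloor M/(4k5^{k+1})\rfloor$. Any $k$ variables meet at most $k$ groups, so the bound on the marginals is preserved.

The encoded tables are isolated. For each group $G$, the function $\big(\sum_{i\in G}\mathbf 1\{x_i\ne0\}-1\big)^2$ is a sum of pair functions. A nonnegative table with the same marginals is therefore supported on valid encodings. On these, the probability that $k$ groups carry given symbols is an entry of a $k$-variable marginal, so Proposition A.4 determines the table.

Approximation gives the confusable pair and the lower bound, for $c_k$ small and $C_k$ large enough. For the upper bound, use Proposition A.3 with $|\mathcal S|\le d^k$ and $r=\sum_{j\le k}\binom dj(m-1)^j\le(dm)^k$. ∎

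### A.5 Proof of Theorem 3.8

The case $d=2$ is trivial, so let $d\ge3$. The letters $e,f$ denote pairs of variables. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, and $a\lesssim b$ when $a\le(dB)^Cb$ for an absolute constant $C$. Pointwise statements hold almost everywhere.

We will remove a little mass from $q$, and then build a function close to $p$ with exactly the remaining marginals. The potentials then cancel, whatever their size.

Integrating Assumption 3.7 gives $B^{-1}p_T\le p_{T\cup\{i\}}\le Bp_T$ for $i\notin T$. Hence, for every $S$,
$$
B^{-|S|}\le p_S\le B^{|S|},\qquad p_{-S}\le B^{|S|}p.\tag{5}
$$

The next lemma corrects marginals while respecting prescribed zeros. It divides Hoeffding components by a density so that the resulting system is triangular. Ferrere, Bousquet, Gamboa and Loubes (2026) use this device with marginal densities, and we use it with the conditional densities $p/p_{-S}$. Related corrections appear in Alon, Goldreich and Mansour (2003) and Barber et al. (2017).

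**Lemma A.5** (Repair). *There is a number $\Gamma\ge1$, depending only on $d$ and $B$, with $\Gamma\lesssim1$ and the following property. Let $w^e(x_e)\in[0,1]$ be measurable, and put*
$$
W=\prod_ew^e,\qquad\rho^e=\sum_{f\ne e}(1-w^f)_e.
$$
*Assume that $\rho^e\le1/(2\Gamma)$ wherever $w^e>0$. Let $\sigma\in L^1(\mu)$ satisfy $|\sigma_e|\le w^e/(2\Gamma)$ for all $e$. Then there is a function $s$ with $s_e=\sigma_e$ for all $e$, such that*
$$
|s|\le pW,\qquad\|s/p\|_{L^2(p)}\le\Gamma\big(\max_e\|\sigma_e\|_2+\max_e\|\rho^e\|_2\big).
$$

*Proof.* For an integrable $\sigma$ and $e=\{i,j\}$, define
$$
u^i=\sigma_i-\sigma_\emptyset p_i,\qquad u^e=\sigma_e-u^ip_j-u^jp_i-\sigma_\emptyset p_e.
$$
These functions integrate to zero in each of their variables. So $u^Sp_{-S}$ has zero marginal on every set that does not contain $S$. It follows that
$$
\sigma_\emptyset p+\sum_iu^ip_{-i}+\sum_eu^ep_{-e}
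$$
has the same pair marginals as $\sigma$. Write this function as $\sum_e\sigma_ep_{-e}+\mathcal R\sigma$. By (5), $|\mathcal R\sigma|\lesssim p\,(|\sigma_\emptyset|+\sum_i|\sigma_i|)$. Since $(\sigma_ep_{-e})_e=\sigma_e$, we have
$$
\Big(\sum_{f\ne e}\sigma_fp_{-f}+\mathcal R\sigma\Big)_e=0.\tag{6}
$$

Let $W^{(e)}$ and $W^{(e,f)}$ be the product $W$ with the indicated factors omitted. By (5),
$$
\big(p(1-W^{(e)})\big)_e\le\sum_{f\ne e}\big(p(1-w^f)\big)_e\le B^4\rho^e.\tag{7}
$$
Define
$$
\mathcal L\sigma=\sum_e\sigma_ep_{-e}W^{(e)}+W\mathcal R\sigma.
$$
Using (6), we obtain
$$
(\sigma-\mathcal L\sigma)_e=\sigma_e\big(p_{-e}(1-W^{(e)})\big)_e+w^e\Big(\sum_{f\ne e}\sigma_fp_{-f}(1-W^{(e,f)})+(1-W^{(e)})\mathcal R\sigma\Big)_e.
$$

Suppose that $|\sigma_e|\le tw^e$ for all $e$. Then $|\sigma_i|\le t$ and $|\sigma_\emptyset|\le t$. Also $1-W^{(e,f)}\le1-W^{(e)}$. By (5), (7) and Jensen's inequality, we can choose $\Gamma\lesssim1$ such that
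$$
|\mathcal L\sigma|\le\Gamma t\,pW,\qquad
\|\mathcal L\sigma/p\|_{L^2(p)}\le\Gamma\max_e\|\sigma_e\|_2,\qquad
|(\sigma-\mathcal L\sigma)_e|\le\Gamma t\,w^e\rho^e.\tag{8}
$$

Now set $\sigma^0=\sigma$ and $\sigma^{n+1}=\sigma^n-\mathcal L\sigma^n$. By induction, the third bound in (8) gives
$$
|\sigma^n_e|\le\frac{2^{-n}w^e}{2\Gamma},\qquad\|\sigma^{n+1}_e\|_2\le2^{-n-1}\|\rho^e\|_2.
$$
The series $s=\sum_{n\ge0}\mathcal L\sigma^n$ converges, and its pair marginals telescope to those of $\sigma$. The first two bounds in (8) give the stated estimates. ∎

**Lemma A.6.** *For $y>0$, $v\in[0,2]$ and $a\in\{0,1\}$,*
$$
(ay-v)\log y\ge\tfrac12(\sqrt y-1)^2-2(v-1)^2-2(1-a)y.
$$

*Proof.* Let $g=\log y$, and let $\tau$ be $g$ clipped to $[-1,1]$. First take $a=1$. The product $(g-\tau)(y-v)$ is negative only when $v<y<e^{-1}$, and then its absolute value is at most $e^{-2}\le(v-1)^2$. Hence
$$
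g(y-v)\ge\tau(y-1)-\tau(v-1)-(v-1)^2.
$$
We have $\tau(y-1)\ge\tau^2/2$, so
$$
\tau(v-1)\le\tau^2/4+(v-1)^2\le\tfrac12\tau(y-1)+(v-1)^2.
$$
Finally, $(\sqrt y-1)^2=(y-1)\tanh(g/4)\le\tau(y-1)$. This proves the case $a=1$.

Now take $a=0$. If $g\le1$, then $-gv\ge g(y-v)-y$, and the first case applies. If $g>1$, then $-gv\ge-2g\ge-y$ and $(\sqrt y-1)^2\le y$. ∎

*Proof of Theorem 3.8.* **Step 1: reduction.** Replace each $b^e$ by $b^e\mathbf 1\{b^e\le n\}+\zeta_n$ and normalize. If $\zeta_n\downarrow0$ fast enough, the resulting densities converge to $q$ in $L^1$. Both sides of the claimed inequality are continuous in $L^1$. We may therefore assume that $\log(q/p)$ is a sum of bounded pair functions.

Set
$$
\varepsilon^2=\sum_e\mathrm H^2(p_e,q_e),\qquad\eta=\frac1{4\Gamma B^4d^2},
$$
so that $\eta^{-1}\lesssim1$. Since $\mathrm H^2\le2$, we may also assume that $\varepsilon\le(dB)^{-C'}$ for a large absolute constant $C'$.

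**Step 2: removing heavy pairs.** Let $\bar q$ be the restriction of $q$ to the points at which $q_e\le(1+\eta)p_e$ for every $e$. Then $\bar q_e\le(1+\eta)p_e$. Where $q_e>(1+\eta)p_e$, we have $\sqrt{q_e}-\sqrt{p_e}\ge\eta\sqrt{q_e}/4$. Therefore
$$
\int(q-\bar q)\le16\varepsilon^2/\eta^2\lesssim\varepsilon^2.
$$
For every function $0\le\nu\le\bar q$, the bounds (5) and $\nu_e\le2p_e$ give
$$
\|\nu_e/p_e-1\|_2\le3B\,\|\sqrt{\nu_e}-\sqrt{p_e}\|_2\le3B\Big(\varepsilon+\Big(\int(q-\nu)\Big)^{1/2}\Big).\tag{9}
$$

**Step 3: removing bad states.** Let $A^i$ be the set of states $x_i$ for which $\int|\bar q_{ij}/p_{ij}-1|\,d\mu_j>\eta$ for some $j\ne i$. By (9) and the inequalities of Jensen and Markov, $\mu_i(A^i)\lesssim\varepsilon^2$.

Let $q'$ be the restriction of $\bar q$ to the points with $x_i\notin A^i$ for every $i$. Since $\bar q_i\le2B$, we obtain, using (9) again,
$$
\int(q-q')\lesssim\varepsilon^2,\qquad\|q'_e/p_e-1\|_2\lesssim\varepsilon.\tag{10}
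$$
This second removal has a uniformly small effect on each surviving state. For $x_i\notin A^i$,
$$
\bar q_i(x_i)-q'_i(x_i)\le\sum_{l\ne i}\int_{A^l}\bar q_{il}\,d\mu_l\le2B^2\sum_l\mu_l(A^l)\lesssim\varepsilon^2.\tag{11}
$$

**Step 4: repair.** Put $w^e=\min(1,q'_e/p_e)$. By (10), $\|1-w^e\|_2\lesssim\varepsilon$, and hence $\|\rho^e\|_2\lesssim\varepsilon$.

Suppose that $w^e(x_e)>0$, so that both states of $x_e$ survive Step 3. If $f=\{i,l\}$ meets $e$ only in $i$, then (11) gives
$$
(1-w^f)_e\le\int|\bar q_f/p_f-1|\,d\mu_l+B^2(\bar q_i-q'_i)\le2\eta,
$$
provided that $C'$ is large enough. If $f$ is disjoint from $e$, the same bound follows from (10). Thus $\rho^e\le d^2\eta\le1/(2\Gamma)$ wherever $w^e>0$.

Take $\sigma=q'-pW$. Its marginals are
$$
\sigma_e=(q'_e-p_e)_++w^e\big(p(1-W^{(e)})\big)_e.
$$
The first term is at most $\eta B^2$ and vanishes unless $w^e=1$. By (7) and (10),
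$$
|\sigma_e|\le(\eta B^2+\eta B^4d^2)\,w^e\le\frac{w^e}{2\Gamma},\qquad\|\sigma_e\|_2\lesssim\varepsilon.
$$
Let $s$ be given by Lemma A.5, and set $v=W+s/p$. Then $0\le v\le2$, and $pv$ has exactly the pair marginals of $q'$. Moreover,
$$
\|v-1\|_{L^2(p)}\le\sum_e\|1-w^e\|_{L^2(p)}+\|s/p\|_{L^2(p)}\lesssim\varepsilon.
$$

**Step 5: conclusion.** Since $\log(q/p)$ is a sum of bounded pair functions,
$$
\int(q'-pv)\log(q/p)\,d\mu=0.
$$
Apply Lemma A.6 with $y=q/p$ and $a=q'/q\in\{0,1\}$, and integrate against $p$. This yields
$$
\mathrm H^2(p,q)\le4\|v-1\|_{L^2(p)}^2+4\int(q-q')\lesssim\varepsilon^2.\qquad∎
$$

### A.6 Proof of Corollary 4.1

Take the confusable pair of Theorem 3.6(2). Coupling the observations one at a time shows that, after $n$ examples, the two laws of the learner's output are within $ne^{-c_k(dm)^k}$ in total variation. No output is within $1/4$ of both distributions. A successful learner therefore needs $ne^{-c_k(dm)^k}\ge1/3$.

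For the upper bound, write $\Lambda=\Lambda_{\mathcal S}(m)$ and devote $O\big(\Lambda^2(m^k+\log|\mathcal S|)\big)$ examples to each $S\in\mathcal S$. With probability at least $2/3$, every empirical marginal is within $1/(8\Lambda)$ of the true one in total variation. Output any positive factorizing distribution whose marginals are within $1/(8\Lambda)$ of the empirical ones; on this event the true distribution is a candidate. By the definition of $\Lambda$, the error is at most $1/4$. The upper bound of Theorem 3.6(2) gives the stated sample size. ∎
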